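# THE COMMUNICATION COST OF CURVATURE: Ω(d²) BITS FOR TWO-AGENT QUADRATIC OPTIMIZATION AT CONDITION NUMBER d²

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of bits that two agents must exchange to minimize the sum of their quadratic costs on $\mathbb R^d$, when the local Hessians have spectrum in $[1,\kappa]$ and $\kappa\ge2$. Messages, local computation, randomness and the number of rounds are unrestricted. For every $d$ and every $\epsilon$ below a universal constant, expected relative cost error $\epsilon$ requires
$$\Omega\big(d\,\min\{d,\sqrt\kappa\,\ln(1/\epsilon)\}+d\ln(1/\epsilon)\big)$$
bits in the worst case. In particular, constant accuracy at $\kappa=d^2$ requires $\Omega(d^2)$ bits, the order of the number of entries of a Hessian. The bound is tight up to a constant when $\sqrt\kappa\ln(1/\epsilon)\le d$, and up to a factor $O(\ln\kappa)$ otherwise. The proof tests the output of a protocol against the adjugate of a random matrix and rests on a moment inequality for minors.

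## 1. Introduction

In distributed learning and estimation, $m$ agents connected by a network often have to solve
$$\underset{w\in\mathbb R^d}{\text{minimize}}\ \Big\{\sum_{i=1}^m f_i(w)+g(w)\Big\},\tag{1}$$
where the strongly convex cost $f_i$ is private to agent $i$ and $g$ is a convex regularizer. At condition number $\kappa$, accelerated first-order methods exchange on the order of $\sqrt\kappa$ vectors per digit of accuracy. Sharing Hessians removes this factor for quadratics, but takes about $d^2$ numbers.

Quasi-Newton methods aim to get the benefit without the cost. The L-BFGS–ADMM of Li, Voulgaris and Freris [1] estimates curvature locally and broadcasts one vector per iteration. Alimisis, Davies and Alistarh [2] quantize the preconditioner and ask whether their $d^2$ term can be avoided. Both works raise the same question: can any use of curvature beat the cheaper of acceleration and sending the Hessian?

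The lower bounds in the literature do not answer it, for three different reasons.

- *They restrict the algorithm.* The round bounds of [3, 4] assume that iterates stay in certain spans. Arjevani and Shamir [3] leave assumption-free bounds for several rounds as an open problem. The bounds for gradient queries [5, 6, 7] and for bit queries to a gradient [8] do not cover agents that know their own functions.
- *They are nearly linear in $d$.* Tsitsiklis and Luo [9] proved $\Omega(d\ln(1/\epsilon))$ bits for arbitrary protocols, and [10, 11] extend this to many agents. For general convex costs, the upper bound of [9] is $d^2$ times logarithms.
- *They forbid interaction or demand exactness.* Bounds of order $d^2$ are known for one round or one pass [3, 12], and for exact solution of integer systems with no bound on the condition number [13].

**Contributions**: (i) We prove that two agents with quadratic costs need $\Omega(d\min\{d,\sqrt\kappa\ln(1/\epsilon)\})$ bits to reach a small expected relative error $\epsilon$. This holds for arbitrary protocols in every dimension. We know of no earlier $\Omega(d^2)$ bound for interactive protocols at polynomial condition number and constant accuracy. (ii) We give protocols that match the bound up to a constant when $\sqrt\kappa\ln(1/\epsilon)\le d$. Together with the known term $d\ln(1/\epsilon)$, the bound is always tight up to $O(\ln\kappa)$. The worst-case answer to the question above is therefore no, up to that factor. (iii) We derive round bounds for all methods with limited bandwidth on a network. (iv) We show that Lipschitz convex optimization at inverse polynomial accuracy needs $\Omega(d^2)$ bits, which settles the power of $d$ in the problem of [9] at such accuracy.

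## 2. Preliminaries

### 2.1 Problem formulation

We take $m=2$ and $g=0$ in (1), and return to networks in Section 5. Agent $i$ holds a symmetric matrix $H_i$ with $I\preceq H_i\preceq\kappa I$. Both agents know a unit vector $b$. Let
$$f_i(w)=\tfrac12w^\top H_iw-\tfrac12b^\top w,\qquad F=f_1+f_2,\qquad H=H_1+H_2 .$$
The minimizer $w^\star=H^{-1}b$ has norm at most $1/2$. With $F^\star=F(w^\star)$,
$$\|w-w^\star\|^2\le F(w)-F^\star\le\kappa\|w-w^\star\|^2,\qquad \tfrac1{4\kappa}\le F(0)-F^\star\le\tfrac14 .\tag{2}$$
As in the experiments of [1], accuracy is measured by the relative cost error
$$\mathrm{RE}(w)=\frac{F(w)-F^\star}{F(0)-F^\star}.$$

In a *protocol*, the agents share a random string and send bits one at a time. The random string and the earlier bits determine who speaks next and when to stop. Each bit is any measurable function of what the speaker knows. At the end, agent 1 outputs a point $\hat w$, which may also depend on $H_1$.

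We denote by $\mathcal C(d,\kappa,\epsilon)$ the least $B$ such that some protocol never sends more than $B$ bits and has $\mathbb E\,\mathrm{RE}(\hat w)\le\epsilon$ on every instance. Our lower bound uses only the consequence
$$\mathbb E\|\hat w-w^\star\|^2\le\epsilon\,(F(0)-F^\star).\tag{3}$$
By (2), it therefore also applies to the criterion $\mathbb E\|\hat w-w^\star\|^2\le\epsilon\|w^\star\|^2$.

We use two standard facts. Once the random string is fixed, the transcripts partition the input pairs into at most $2^B$ product sets, called *rectangles*. A subset of a ball of radius $R$ in an $n$-dimensional normed space has a $\delta$-net of at most $(1+2R/\delta)^n$ of its own points.

### 2.2 Introduction to exterior powers

The space $\Lambda^j=\Lambda^j\mathbb R^n$ has the orthonormal basis $e_{i_1}\wedge\dots\wedge e_{i_j}$, $i_1<\dots<i_j$. An $n\times n$ matrix $X$ acts on it by $\Lambda^jX$, the matrix of its $j\times j$ minors. We have
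$$\Lambda^j(XY)=\Lambda^jX\,\Lambda^jY,\qquad \det(I+X)=\sum_{j=0}^n\operatorname{tr}\Lambda^jX .$$
Let $a(x)$ be the transpose of the map $\omega\mapsto x\wedge\omega$. For $\omega\in\Lambda^j$,
$$a(x)a(x')=-a(x')a(x),\qquad\|a(x)\|\le\|x\|,\qquad\sum_{i=1}^n\|a(e_i)\omega\|^2=j\|\omega\|^2 .\tag{4}$$

A linear map $\Lambda^j\to\Lambda^l$ that commutes with the orthogonal group $O(n)$ is zero if $j\ne l$ and scalar if $j=l$. Indeed, diagonal sign matrices distinguish the basis vectors, and permutations act transitively on those of each degree. We refer to this fact as Schur's lemma.

We also need the identity
$$x^\top\operatorname{adj}(I+X)\,x'=\sum_{j=0}^{n-1}\operatorname{tr}\big(a(x)\,a(x')^\top\Lambda^jX\big).\tag{5}$$
It is immediate when $X$ is diagonal and $x,x'$ are basis vectors. Both sides are bilinear in $(x,x')$ and invariant under $(X,x,x')\mapsto(SXS^{-1},S^{-\top}x,Sx')$. Hence (5) holds on an open set of matrices, and so for all $X$.

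## 3. Proposed construction

Let $d=2n$ and $b=(e_1,0)$. Agent 1 receives $U\in O(n)$, agent 2 receives $V\in O(n)$, and
$$H_1=\frac{\kappa+1}2I-\frac{\kappa-1}2\begin{bmatrix}0&U\\U^\top&0\end{bmatrix},\qquad H_2=\frac{\kappa+1}2I-\frac{\kappa-1}2\begin{bmatrix}0&V^\top\\V&0\end{bmatrix}.\tag{6}$$
Each Hessian has eigenvalues $1$ and $\kappa$. This is a random counterpart of the split chain in [3]. Define
$$W=UV,\qquad r=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad y=\sum_{t\in\mathbb Z}r^{|t|}W^te_1,$$
and expand
$$D(z):=\det(I-zW)=\sum_{j=0}^nD_jz^j,\qquad\operatorname{adj}(I-zW)\,e_1=\sum_{j=0}^{n-1}\psi_jz^j .$$
Expectations over $U$ and $V$ are always taken under independent Haar measures.

*Lemma 1.* The first block of $w^\star$ is $y/(2\sqrt\kappa)$, and $F(0)-F^\star=\langle e_1,y\rangle/(4\sqrt\kappa)$. Moreover, $\|y\|\le\sqrt\kappa$, $D(r)>0$, and
$$\mathbb E\,D(r)=\mathbb E\big[D(r)\langle e_1,y\rangle\big]=1 .$$
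*Proof*: See the Appendix.

Thus $D(r)$ is a probability density on pairs $(U,V)$. It is our hard input distribution. For an integer $k$, we test estimates of $y$ against the vector
$$\Psi=\frac1k\sum_jc_j\psi_j,\qquad c_j=\max\Big\{0,\,1-\frac{|j-2k|}k\Big\}.\tag{7}$$
It is a convex combination of the $\psi_j$ with $k<j<3k$.

*Lemma 2.* If $\sqrt\kappa\le k\le n/6$, then
$$\mathbb E\langle y,\Psi\rangle\ge\tfrac12r^{2k},\qquad\mathbb E\,\frac{\|\Psi\|^2}{D(r)}\le\frac{22}{\sqrt\kappa}.$$
*Proof*: See the Appendix.

*Remark*: We have $\psi_j=\sum_{i=0}^jD_iW^{j-i}e_1$, so $\psi_j$ is the Krylov vector $W^je_1$ plus a combination of its predecessors. A span argument would test against $W^je_1$ itself. The advantage of $\psi_j$ is that, by (5),
$$\langle x,\psi_j\rangle=(-1)^j\operatorname{tr}\big(a(x)\,a(e_1)^\top\,\Lambda^jU\,\Lambda^jV\big).\tag{8}$$
Each input enters only through its $j\times j$ minors.

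## 4. Communication analysis

We show that the output of a short protocol is almost uncorrelated with $\Psi$. Testing against such a witness is the idea of the generalized discrepancy method [14], which Sun and Wang [15] applied to linear algebra over finite fields. Controlling rectangles through high moments is also established practice, as in [16]. The main additional ingredient is the following inequality.

*Lemma 3.* Let $p\ge2$ be an even integer, and let $M$ be a matrix on $\Lambda^j$ with $\|M\|_F=1$. If $G$ is an $n\times n$ matrix of independent standard Gaussians and $U$ is Haar distributed on $O(n)$, then
$$\|\langle M,\Lambda^jG\rangle\|_{L^p}^2\le\prod_{i=0}^{j-1}(p-1+i),\qquad\|\langle M,\Lambda^jU\rangle\|_{L^p}^2\le\Big(\frac{21(p+j)}n\Big)^j .$$
*Proof*: See the Appendix.

Ordinary Gaussian hypercontractivity gives $(p-1)^jj!$ in the first bound. That is useful only for $p=O(n/j)$ and leads to $\Omega(n)$ bits. In Lemma 3, $p$ and $j$ add, so both can be proportional to $n$.

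*Lemma 4.* Let $n\ge400$ and $j\le n/100$. Suppose that $O(n)\times O(n)$ is partitioned into at most $N$ measurable rectangles, and that $\hat y\in\mathbb R^n$ is constant on each, with $\|\hat y\|\le Y$. Then
$$|\mathbb E\langle\hat y,\psi_j\rangle|\le Y\,2^{-j}N^{200/n}.$$
*Proof*: See the Appendix.

Each additional degree $j$ therefore costs $\Omega(n)$ bits, whatever the messages contain. Comparing Lemmas 2 and 4 gives the main result. We fix $\epsilon_0=\exp(-28)$; no constant has been optimized.

*Theorem 1.* There is a universal constant $c>0$ such that, for all $d\ge1$, $\kappa\ge2$ and $0<\epsilon\le\epsilon_0$,
$$\mathcal C(d,\kappa,\epsilon)\ge c\,d\,\Big(\min\big\{d,\ \sqrt\kappa\ln\tfrac1\epsilon\big\}+\ln\tfrac1\epsilon\Big).$$
In particular, $\mathcal C(d,d^2,\epsilon_0)\ge c\,d^2$ for $d\ge2$.

*Proof*: See the Appendix.

The next theorem shows how close this is to optimal. Its first protocol combines Nesterov's method [17] with differential quantization and error feedback, in the spirit of [18]. Its second sends a quantized preconditioner, as in [2].

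*Theorem 2.* There is a universal constant $C$ such that, for the same range of parameters,
$$\mathcal C(d,\kappa,\epsilon)\le C\,d\,\Big(\min\big\{d\ln\kappa,\ \sqrt\kappa\ln\tfrac1\epsilon\big\}+\ln\tfrac1\epsilon\Big).$$
Deterministic protocols attain this bound.

*Proof*: See the Appendix.

## 5. Consequences

We first return to a network of $m$ agents, with quadratic costs whose Hessians have spectrum in $[1,\kappa]$.

*Corollary 1.* Let $S$ be a set of at most $m/2$ agents, joined to the others by $n_S$ links, and suppose that $\kappa_S:=1+2|S|(\kappa-1)/m\ge2$. Consider any method that sends at most $\beta d$ bits per round in each direction of each link, where $\beta\ge1$. If a designated agent has expected relative error at most $\epsilon\le\epsilon_0$ after $T$ rounds on every instance, then
$$T\ge\frac c{4\beta n_S}\min\big\{d,\ \sqrt{\kappa_S}\ln\tfrac1\epsilon\big\}.$$
*Proof*: See the Appendix.

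This covers L-BFGS–ADMM with messages of $\beta$-bit words, for any memory size and activation rule. It also covers methods that send compressed or sketched Hessians within the same budget. For two agents and $\kappa\ge d^2$, no such method can guarantee error $\epsilon_0$ in fewer than order $d/\beta$ rounds.

*Corollary 2.* (a) Suppose that $\min\{d,\sqrt\kappa\}$ exceeds a universal constant. Then a protocol that attains $\mathrm{RE}(\hat w)\le\epsilon_0/3$ with probability at least $2/3$ on every instance needs $\Omega(d\min\{d,\sqrt\kappa\})$ bits.

(b) For $d\ge2$, minimizing the sum of two private convex $1$-Lipschitz functions on the unit ball of $\mathbb R^d$, to expected additive error $\epsilon_0/(8d^4)$, needs $\Omega(d^2)$ bits.

*Proof*: See the Appendix.

These are worst-case statements, and they are consistent with the gains observed on particular datasets in [1]. Two questions are not settled here. When $\sqrt\kappa\ln(1/\epsilon)\gg d$, Theorems 1 and 2 can differ by a factor of order $\ln\kappa$. Also, the product $\sqrt\kappa\ln(1/\epsilon)$ is proved for error in expectation. For constant success probability we prove only Corollary 2(a).

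## References

[1] Y. Li, P. G. Voulgaris, and N. M. Freris, "A communication efficient quasi-Newton method for large-scale distributed multi-agent optimization," arXiv:2201.03759, 2022.

[2] F. Alimisis, P. Davies, and D. Alistarh, "Communication-efficient distributed optimization with quantized preconditioners," arXiv:2102.07214, 2021.

[3] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900, 2015.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," arXiv:1702.08704, 2017.

[5] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

[6] O. Shamir, "A simple complexity lower bound for solving $Ax=b$," arXiv:2609.10874, 2026.

[7] B. Augustino et al., "Near-optimal quantum lower bounds for convex optimization via Fourier rank," arXiv:2609.09035, 2026.

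[8] A. Basu, P. Kerger, and M. Molinaro, "Tight lower bounds for binary first-order oracles for convex optimization," arXiv:2511.02082, 2025.

[9] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[10] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

[11] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146, 2024.

[12] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," *COLT*, 2019.

[13] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," arXiv:1906.05832, 2019.

[14] A. A. Sherstov, "The pattern matrix method," *SIAM J. Comput.*, 2011.

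[15] X. Sun and C. Wang, "Randomized communication complexity for linear algebra problems over finite fields," *STACS*, 2012.

[16] B. Klartag and O. Regev, "Quantum one-way communication can be exponentially stronger than classical communication," *STOC*, 2011.

[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[18] C.-Y. Lin, V. Kostina, and B. Hassibi, "Differentially quantized gradient methods," *IEEE Trans. Inf. Theory*, 2022.

[19] D. Bump and A. Gamburd, "On the averages of characteristic polynomials from classical groups," *Comm. Math. Phys.*, 2006.

[20] J. A. Tropp, "A comparison principle for functions of a uniformly random subspace," *Probab. Theory Related Fields*, 2012.

[21] D. Ellis, G. Kindler, N. Lifshitz, and D. Minzer, "Product mixing in compact Lie groups," *STOC*, 2024.

## 6. Appendix

The matrix $W$ is Haar distributed, so its law is invariant under conjugation. Write $p_t=\operatorname{tr}W^t=p_{-t}$. For every bounded function $\phi$ of the spectrum of $W$ and every $|s|<1$,
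$$\mathbb E\big[\phi\;e_1^\top W^te_1\big]=\frac1n\mathbb E[\phi\,p_t],\qquad\sum_{t\ge1}p_ts^t=-\frac{sD'(s)}{D(s)}.\tag{9}$$
Since $D_j=(-1)^j\operatorname{tr}\Lambda^jW$, Schur's lemma gives $\mathbb ED_j=0$ for $j\ge1$. Thus $\mathbb ED(s)=1$ for all $s$.

*Proof of Lemma 1*: Let $u$ be the first block of $w^\star$. Eliminating the second block from $Hw^\star=b$ gives
$$\Big[(\kappa+1)I-\frac{(\kappa-1)^2}{4(\kappa+1)}(2I+W+W^\top)\Big]u=e_1 .$$
The definition of $r$ yields
$$r+r^{-1}+2=\frac{4(\kappa+1)^2}{(\kappa-1)^2},\qquad r^{-1}-r=\frac{8\sqrt\kappa\,(\kappa+1)}{(\kappa-1)^2}.$$
The matrix in brackets is therefore $\frac{(\kappa-1)^2}{4(\kappa+1)}\big((r+r^{-1})I-W-W^\top\big)$. Since
$$\big((r+r^{-1})I-W-W^\top\big)y=(r^{-1}-r)e_1,$$
we obtain $u=y/(2\sqrt\kappa)$. The initial gap is $F(0)-F^\star=\frac12b^\top w^\star=\langle e_1,y\rangle/(4\sqrt\kappa)$. Next,
$$\|y\|\le\frac{1+r}{1-r}=\frac{\kappa+1}{2\sqrt\kappa}\le\sqrt\kappa .\tag{10}$$
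The polynomial $D$ has no zero in $[0,1)$ and $D(0)=1$, so $D(r)>0$. Finally, (9) gives
$$\mathbb E[D(r)\langle e_1,y\rangle]=\mathbb ED(r)-\tfrac{2r}n\mathbb ED'(r)=1 .\qquad\blacksquare$$

Lemma 2 needs one average of a ratio of characteristic polynomials. Such averages are classical [19], and we derive the case that we use.

*Lemma 5.* Let $n\ge2$, $|s|<1$ and $R_{jl}(s)=\mathbb E[D_jD_l/D(s)]$ for $0\le j,l\le n$. Then
$$(1-s^2)R_{jl}(s)=\begin{cases}1,&j=l\in\{0,n\},\\1+s^2,&0<j=l<n,\\-s,&|j-l|=1,\\0,&|j-l|\ge2.\end{cases}$$

*Proof of Lemma 5*: Expand $1/D(s)=\sum_{t\ge0}s^t\operatorname{tr}\operatorname{Sym}^tW$. The Haar average of a character is the dimension of the invariant subspace. Hence
$$R_{jl}(s)=(-1)^{j+l}\sum_{t\ge0}s^t\dim\mathcal P_t,$$
where $\mathcal P_t$ is the space of $O(n)$-equivariant polynomial maps $\mathbb R^n\to\operatorname{Hom}(\Lambda^j,\Lambda^l)$ that are homogeneous of degree $t$.

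Equivariance under $-I$ forces $\mathcal P_t=0$ unless $t\equiv j+l\pmod 2$. A map in $\mathcal P_t$ is determined by its value at $e_1$, and that value commutes with the stabilizer $O(n-1)$. Under this subgroup,
$$\Lambda^j\mathbb R^n\cong\Lambda^j\mathbb R^{n-1}\oplus\Lambda^{j-1}\mathbb R^{n-1}.$$
Schur's lemma for $O(n-1)$ therefore bounds $\dim\mathcal P_t$ by $1,2,1,0$ in the four cases of the statement.

For $t$ of the right parity, these bounds are attained by the maps
$$\|x\|^tI,\qquad\|x\|^{t-2}a(x)^\top a(x),\qquad\|x\|^{t-1}a(x),\qquad\|x\|^{t-1}a(x)^\top .$$
The only exception is $t=0$ with $0<j=l<n$, where Schur's lemma for $O(n)$ gives dimension $1$. Summing the geometric series proves the claim. $\blacksquare$

*Proof of Lemma 2*: We begin with the correlation. By (9) and Lemma 5,
$$\sum_{t\ge1}s^t\,\mathbb E[D_ip_t]=-\sum_l l\,s^lR_{il}(s)=\begin{cases}s^2/(1-s^2),&i=0,\\-s^i,&0<i<n.\end{cases}$$
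So for $t\neq0$, the mean $\mathbb Ep_t$ is $1$ when $t$ is even and $0$ when $t$ is odd, while $p_0=n$. For $0<i<n$, the mean $\mathbb E[D_ip_t]$ is $-1$ when $t=\pm i$ and $0$ otherwise. Using $\psi_j=\sum_{i\le j}D_iW^{j-i}e_1$ and (9), we get for $j<n$
$$\begin{aligned}n\,\mathbb E\langle y,\psi_j\rangle&=\sum_{i=0}^j\sum_{t\in\mathbb Z}r^{|j-i-t|}\,\mathbb E[D_ip_t]\\&=nr^j+\sum_{t\ne0\text{ even}}r^{|j-t|}-\sum_{i=1}^j\big(r^{|j-2i|}+r^j\big)\ \ge\ (n-j)\,r^j .\end{aligned}$$
The weights $c_j/k$ form a probability distribution with mean $2k$, supported on $j\le n/2$. The first claim follows from the convexity of $j\mapsto r^j$.

For the second claim, let $\Gamma_{jl}=\mathbb E[\langle\psi_j,\psi_l\rangle/D(r)]$, with $\Gamma_{jl}=0$ if an index is negative. For $|z|,|\zeta|<1$,
$$(1-z\zeta)(I-\zeta W^\top)^{-1}(I-zW)^{-1}=I+\sum_{t\ge1}\big(z^tW^t+\zeta^tW^{-t}\big).$$
Multiply by $D(z)D(\zeta)/D(r)$, take the $(1,1)$ entry and apply (9). This gives
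$$(1-z\zeta)\sum_{j,l}\Gamma_{jl}z^j\zeta^l=\Big(1-\frac{z\partial_z+\zeta\partial_\zeta}n\Big)\sum_{j,l}R_{jl}(r)z^j\zeta^l,$$
that is, $\Gamma_{jl}-\Gamma_{j-1,l-1}=\big(1-\frac{j+l}n\big)R_{jl}(r)$. Hence $\Gamma$ is tridiagonal. Put $\omega_j=j(1-j/n)$. Summing along the diagonals, for indices below $n$,
$$\begin{aligned}(1-r^2)\Gamma_{j,j+1}&=-r\,\omega_{j+1},\\(1-r^2)\Gamma_{jj}&=1+(1+r^2)\,j\Big(1-\frac{j+1}n\Big)=\frac{1+r^2}2(\omega_j+\omega_{j+1})+\nu,\end{aligned}$$
where $\nu=\frac{1-r^2}2+\frac{1+r^2}{2n}\le1-r+\frac1n$. Consequently,
$$(1-r^2)\sum_{j,l}c_jc_l\Gamma_{jl}=\sum_j\omega_{j+1}\Big[r(c_{j+1}-c_j)^2+\frac{(1-r)^2}2(c_j^2+c_{j+1}^2)\Big]+\nu\sum_jc_j^2 .$$

In the nonzero terms, $\omega_{j+1}\le3k$. Also $\sum_j(c_{j+1}-c_j)^2=2/k$ and $\sum_jc_j^2\le k$. Let $\theta=(1-r)k$. Since $1-r=4\sqrt\kappa/(\sqrt\kappa+1)^2\ge1/\sqrt\kappa$, we have $\theta\ge1$. The right-hand side is thus at most $6+3\theta^2+\theta+1\le11\theta^2$. By the equality in (10),
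$$\mathbb E\frac{\|\Psi\|^2}{D(r)}\le11\,\frac{1-r}{1+r}\le\frac{22}{\sqrt\kappa}.\qquad\blacksquare$$

*Proof of Lemma 3*: Identify matrices on $\Lambda^i$, under the Frobenius norm, with $\Lambda^i\otimes\Lambda^i$. For $X\in\mathbb R^{n\times n}$, define
$$\mathcal A(X)=\sum_{u,v}X_{uv}\,a(e_u)\otimes a(e_v).$$
By (4), these operators commute with one another, and $\mathcal A(E_{uv})^2=0$ for every matrix unit $E_{uv}$. For $Z\in\Lambda^{i+1}\otimes\Lambda^{i+1}$, we claim that
$$\sum_{u,v}\|\mathcal A(E_{uv})Z\|^2=(i+1)^2\|Z\|^2,\qquad\|\mathcal A(X)Z\|^2\le(i+1)\|X\|_F^2\|Z\|^2 .\tag{11}$$
The equality is (4) applied to each factor. For the inequality, let $x_u$ be the rows of $X$, so that $\mathcal A(X)=\sum_ua(e_u)\otimes a(x_u)$. By (4) and the Cauchy–Schwarz inequality,
$$\|\mathcal A(X)Z\|\le\sum_u\|x_u\|\,\|(a(e_u)\otimes I)Z\|\le\|X\|_F\sqrt{i+1}\,\|Z\| .$$

Now set
$$Z_i(G)=\frac{\mathcal A(G)^{j-i}M}{(j-i)!}\in\Lambda^i\otimes\Lambda^i,\qquad0\le i\le j .$$
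Then $Z_j=M$. Expanding the wedge products shows that $(\mathcal A(G)^\top)^j1=j!\,\Lambda^jG$, so $Z_0=\langle M,\Lambda^jG\rangle$.

For $i<j$, the polynomial $Z_i$ is homogeneous of degree $j-i$. Its derivative in direction $X$ is $\mathcal A(X)Z_{i+1}$. It is harmonic, because $\mathcal A(E_{uv})^2=0$. By (11),
$$\sum_{u,v}\langle Z_i,\partial_{uv}Z_i\rangle^2=\max_{\|X\|_F=1}\langle Z_i,\mathcal A(X)Z_{i+1}\rangle^2\le(i+1)\|Z_i\|^2\|Z_{i+1}\|^2 .$$
The polynomial $\phi=\|Z_i\|^p$ therefore satisfies
$$\begin{aligned}\Delta\phi&=p\|Z_i\|^{p-2}\sum_{u,v}\|\partial_{uv}Z_i\|^2+p(p-2)\|Z_i\|^{p-4}\sum_{u,v}\langle Z_i,\partial_{uv}Z_i\rangle^2\\&\le p\,(i+1)(p-1+i)\,\|Z_i\|^{p-2}\|Z_{i+1}\|^2 .\end{aligned}$$
Gaussian integration by parts and homogeneity give $\mathbb E\Delta\phi=\mathbb E\langle G,\nabla\phi\rangle=p(j-i)\mathbb E\phi$. With Hölder's inequality, we obtain
$$(j-i)\,\|Z_i\|_{L^p}^2\le(i+1)(p-1+i)\,\|Z_{i+1}\|_{L^p}^2 .$$
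Chain these inequalities over $i=0,\dots,j-1$. The two factors $j!$ cancel, which proves the first bound.

We pass to $O(n)$ by a Gaussian coupling, a standard device [20, 21]. In the polar decomposition $G=US$, the factor $U$ is Haar distributed and independent of $S=(G^\top G)^{1/2}$. The law of $S$ is invariant under conjugation, so $\mathbb E\Lambda^jS=\gamma I$ by Schur's lemma. Thus $\mathbb E[\Lambda^jG\mid U]=\gamma\Lambda^jU$, and Jensen's inequality gives
$$\gamma\,\|\langle M,\Lambda^jU\rangle\|_{L^p}\le\|\langle M,\Lambda^jG\rangle\|_{L^p}.$$

It remains to bound $\gamma$. The arithmetic–geometric mean inequality for the eigenvalues of $\Lambda^jS$ yields
$$\gamma\ge\mathbb E|\det G|^{j/n}\ge\exp\big(\tfrac jn\,\mathbb E\ln|\det G|\big).$$
The variable $(\det G)^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_n^2$. By concavity, $\mathbb E\ln(\chi_i^2/i)\ge\mathbb E\ln\chi_1^2>-2$. Hence $\mathbb E\ln(\det G)^2\ge\ln n!-2n\ge n(\ln n-3)$, and $\gamma^2\ge(n/21)^j$. $\blacksquare$

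*Proof of Lemma 4*: Choose an even integer $p\in[n/200,n/100]$. Then $21(p+j)/n\le1/2$. For measurable $\mathcal U\subseteq O(n)$, Hölder's inequality and Lemma 3 give
$$\big\|\mathbb E[\mathbf 1_{\mathcal U}\Lambda^jU]\big\|_F=\max_{\|M\|_F=1}\mathbb E\big[\mathbf 1_{\mathcal U}\langle M,\Lambda^jU\rangle\big]\le2^{-j/2}\,\mathbb P(\mathcal U)^{1-1/p}.$$
Consider a rectangle $\mathcal R=\mathcal U\times\mathcal V$ on which $\hat y=x$. By (8), independence and (4),
$$\begin{aligned}\big|\mathbb E[\mathbf 1_{\mathcal R}\langle x,\psi_j\rangle]\big|&=\Big|\operatorname{tr}\Big(a(x)a(e_1)^\top\,\mathbb E[\mathbf 1_{\mathcal U}\Lambda^jU]\;\mathbb E[\mathbf 1_{\mathcal V}\Lambda^jV]\Big)\Big|\\&\le Y\,2^{-j}\,\mathbb P(\mathcal R)^{1-1/p}.\end{aligned}$$
The probabilities of the rectangles sum to one. Hölder's inequality thus gives $\sum_{\mathcal R}\mathbb P(\mathcal R)^{1-1/p}\le N^{1/p}\le N^{200/n}$. $\blacksquare$

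We now combine these estimates into an explicit form of the lower bound.

*Lemma 6.* Let $\kappa\ge10^9$, and let $k$ be an integer with $\sqrt\kappa\le k\le n/300$. If a $B$-bit protocol satisfies (3) on the instances (6) with $\epsilon\le\exp(-28k/\sqrt\kappa)$, then $B\ge nk/400$.

*Proof of Lemma 6*: We have $\ln(1/r)=4\operatorname{artanh}(\kappa^{-1/2})\le5/\sqrt\kappa$ and $\ln1600\le8k/\sqrt\kappa$. Hence $\epsilon\le r^{4k}/1600$, and we may increase $\epsilon$ to this value.

Let $\tilde y$ be $2\sqrt\kappa$ times the first block of $\hat w$. By (3) and Lemma 1, the mean of $\|\tilde y-y\|^2$ over the random string is at most $\epsilon\sqrt\kappa\langle e_1,y\rangle$ on each instance. Multiply by $D(r)$ and average over $(U,V)$. By Lemma 1 again, some fixed random string satisfies
$$\mathbb E\big[D(r)\|\tilde y-y\|^2\big]\le\epsilon\sqrt\kappa .$$

Project $\tilde y$ onto the ball of radius $\sqrt\kappa$, which contains $y$. Round the result to a $\sqrt\epsilon$-net of that ball, and call it $\hat y$. Then
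$$\mathbb E\big[D(r)\|\hat y-y\|^2\big]\le4\epsilon\sqrt\kappa .\tag{12}$$
The vector $\hat y$ depends only on the transcript and on $U$. Splitting each rectangle by the value of $\hat y$ therefore gives a partition into
$$N\le2^B\big(3\sqrt{\kappa/\epsilon}\big)^n=2^B\big(120\sqrt\kappa\,r^{-2k}\big)^n$$
rectangles, on each of which $\hat y$ is constant.

Write $y=(y-\hat y)+\hat y$. We bound the correlation of $\Psi$ with the first part by the Cauchy–Schwarz inequality, (12) and Lemma 2. For the second part we use Lemma 4, which applies because $3k\le n/100$. This gives
$$\tfrac12r^{2k}\le\mathbb E\langle y-\hat y,\Psi\rangle+\mathbb E\langle\hat y,\Psi\rangle\le\sqrt{88\epsilon}+\sqrt\kappa\,2^{-k}N^{200/n}.$$
Here $\sqrt{88\epsilon}\le\frac14r^{2k}$. Taking logarithms and using $k\ge\sqrt\kappa$,
$$\frac{200B}n\ge k-201\log_2\big(120\sqrt\kappa\,r^{-2k}\big)\ge k\Big(1-201\,\frac{\log_2(120\sqrt\kappa)+15}{\sqrt\kappa}\Big).$$
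For $\kappa\ge10^9$, the right-hand side is at least $k/2$. $\blacksquare$

*Proof of Theorem 1*: The term $d\ln(1/\epsilon)$ comes from the volume argument of [9], which we adapt to our model. Fix $b$ and $H_1=I$, and draw $v$ uniformly from the ball of radius $1/12$. Choose a symmetric matrix $E$ with $Eb=v$ and $\|E\|=\|v\|$, for instance a scaled reflection. Set
$$H_2=\big(\tfrac5{12}I+E\big)^{-1}-I .$$
Then $I\preceq H_2\preceq2I$ and $w^\star=\frac5{12}b+v$. By (2), (3) and Markov's inequality, some fixed random string gives $\|\hat w-w^\star\|\le\sqrt\epsilon$ with probability at least $3/4$. There are at most $2^B$ possible outputs, so $2^B(12\sqrt\epsilon)^d\ge3/4$. Since $\epsilon\le\epsilon_0$,
$$B\ge\tfrac14\,d\ln(1/\epsilon).\tag{13}$$

For the other term, define
$$n=\lfloor d/2\rfloor,\qquad k=\Big\lfloor\min\Big\{\frac n{300},\frac{\sqrt\kappa\ln(1/\epsilon)}{28}\Big\}\Big\rfloor,\qquad\kappa'=\min\{\kappa,k^2\}.$$
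If $\kappa'<10^9$, then $\kappa$ or $k$ is bounded by a universal constant. In both cases $\min\{d,\sqrt\kappa\ln(1/\epsilon)\}=O(\ln(1/\epsilon))$, and (13) proves the theorem.

Otherwise, $\sqrt{\kappa'}\le k\le n/300$. We also have $\epsilon\le\exp(-28k/\sqrt{\kappa'})$. This follows from the definition of $k$ when $\kappa'=\kappa$, and from $\epsilon\le\epsilon_0$ when $\kappa'=k^2$. The instances (6) with parameter $\kappa'$ belong to our class, after adding one decoupled coordinate if $d$ is odd. Lemma 6 gives
$$B\ge nk/400=\Omega\big(d\min\{d,\sqrt\kappa\ln(1/\epsilon)\}\big).$$
Averaging this bound with (13) completes the proof. $\blacksquare$

*Proof of Theorem 2*: We give two protocols, and the agents use the cheaper one.

*An accelerated protocol.* Divide $F$, $H_i$ and $b$ by $2\kappa$. Then $F$ is $1$-smooth and $\kappa^{-1}$-strongly convex, and $\|H_i\|\le1$. Put $\tau=1/(2\sqrt\kappa)$. Starting from $x^0=v^0=0$, consider the accelerated iteration with errors $\eta^t$:
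$$\begin{gathered}(1+\tau)w^t=x^t+\tau v^t+\eta^t,\qquad h^t=\nabla F(w^t),\\x^{t+1}=w^t-h^t,\qquad v^{t+1}=(1-\tau)v^t+\tau w^t-\frac{h^t}{4\tau}.\end{gathered}\tag{14}$$
Smoothness and strong convexity give
$$\begin{aligned}F(x^{t+1})&\le F(w^t)-\tfrac12\|h^t\|^2,\\F(w^t)&\le(1-\tau)\big[F(x^t)+\langle h^t,w^t-x^t\rangle\big]+\tau\big[F^\star+\langle h^t,w^t-w^\star\rangle-\tfrac1{2\kappa}\|w^t-w^\star\|^2\big].\end{aligned}$$
Expanding the square and using its convexity,
$$\tfrac1{2\kappa}\|v^{t+1}-w^\star\|^2\le\tfrac{1-\tau}{2\kappa}\|v^t-w^\star\|^2+\tfrac\tau{2\kappa}\|w^t-w^\star\|^2-\tau\langle h^t,(1-\tau)v^t+\tau w^t-w^\star\rangle+\tfrac18\|h^t\|^2 .$$
Let $\Phi^t=F(x^t)-F^\star+\frac1{2\kappa}\|v^t-w^\star\|^2$. Adding the three inequalities yields
$$\Phi^{t+1}\le(1-\tau)\big(\Phi^t+\langle h^t,\eta^t\rangle\big)-\tfrac38\|h^t\|^2\le(1-\tau)\Phi^t+\|\eta^t\|^2-\tfrac18\|h^t\|^2 .\tag{15}$$

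We next realize (14) with $O(d)$ bits per step and with $w^t$ known to both agents. All sequences vanish at negative times, and $\mathbf b^t=b$ for $t\ge0$, so $h=Hw-\mathbf b$. Let $\mathsf S$ be the unit delay, and define
$$K=1-(1-\tau)\mathsf S,\qquad P=(1+\tau)-2\mathsf S+(1-\tau)\mathsf S^2,\qquad Q=\mathsf S\big(K+\tfrac14\big).$$
Both $K$ and $P$ are invertible on such sequences. If $x$ and $v$ are defined by the second line of (14), then $K[(1+\tau)w-x-\tau v]=Pw+Qh$. Hence (14) is equivalent to $Pw=K\eta-Qh$.

Agent $i$ sends a sequence $\sigma_i$ and keeps a private error sequence $\eta_i$, such that
$$\sigma_i=PK\eta_i-QH_iPw,\qquad P^2w=\sigma_1+\sigma_2+QP\mathbf b .\tag{16}$$
The first relation reads $\sigma_i^t=\xi_i^t+(1+\tau)\eta_i^t$, where agent $i$ can compute $\xi_i^t$ from the past. The agent obtains $\sigma_i^t$ by rounding $\xi_i^t$, and this defines $\eta_i^t$. Both agents then compute $w^t$ from the second relation. With $\eta=\eta_1+\eta_2$, (16) gives $P^2w=P(K\eta-Qh)$, so (14) holds.

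The rounding uses a $\delta\rho^t$-net of the ball of radius $\rho^t$. Here $\delta$ is a small constant, and both agents know
$$\rho^t=8\delta(\rho^{t-1}+\rho^{t-2}+\rho^{t-3})+2\|(Pw)^{t-1}\|+2\|(Pw)^{t-2}\| .$$
The coefficients of $PK$ and $Q$ are at most $8$ and $2$ in absolute value. By induction, $\|\xi_i^t\|\le\rho^t$ and $\|\eta_i^t\|\le\delta\rho^t$. Each message has $O(d)$ bits.

Define $|u|_T^2=\sum_{t<T}(1-\tau)^{T-1-t}\|u^t\|^2$, and note that $|\mathsf Su|_T\le\sqrt2\,|u|_T$. The recursion for $\rho$ and the identity $Pw=K\eta-Qh$ give
$$|\rho|_T\le C'\big(\delta|\rho|_T+|h|_T\big)$$
for a universal constant $C'$. A sufficiently small universal $\delta$ therefore ensures $|\eta|_T\le2\delta|\rho|_T\le\frac14|h|_T$. Unrolling (15),
$$\Phi^T+\tfrac1{16}|h|_T^2\le(1-\tau)^T\Phi^0\le2(1-\tau)^T(F(0)-F^\star).$$
By convexity, $F(w^{T-1})\le F(x^T)+\|h^{T-1}\|^2$. Thus $\mathrm{RE}(w^{T-1})\le32(1-\tau)^T$, and $O(d\sqrt\kappa\ln(1/\epsilon))$ bits suffice.

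*A protocol that sends the Hessian.* We return to the original scaling. Using a net in the operator norm, agent 2 sends a matrix $\tilde H_2\succeq I$ such that $E=H_2-\tilde H_2$ has $\|E\|\le1/4$. This takes $O(d^2\ln\kappa)$ bits. Note that $w^\star=(H_1+\tilde H_2)^{-1}(b-Ew^\star)$.

Starting from zero, the agents maintain common vectors with
$$\|w^t-w^\star\|\le2^{-t},\qquad\|v^t-Ew^\star\|\le2^{-t-1}.$$
Agent 1 computes $(H_1+\tilde H_2)^{-1}(b-v^t)$, which is within $2^{-t-2}$ of $w^\star$, and rounds it with error $2^{-t-2}$ to get $w^{t+1}$. Agent 2 computes $Ew^{t+1}$, which is within $2^{-t-3}$ of $Ew^\star$, and rounds it with error $2^{-t-3}$ to get $v^{t+1}$.

The two computed vectors lie within $2^{1-t}$ of $w^t$ and $v^t$ respectively, so each message has $O(d)$ bits. By (2), $\mathrm{RE}(w^t)\le4\kappa^24^{-t}$. The total is $O(d^2\ln\kappa+d\ln(1/\epsilon))$ bits. $\blacksquare$

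*Proof of Corollary 1*: Take a two-agent instance with parameter $\kappa_S$. Agent 1 simulates the side of the cut that contains the designated agent, and agent 2 simulates the other side. On side $i$, give $|S|$ agents the Hessian $I+\frac m{2|S|}(H_i-I)$. Give every remaining agent the Hessian $I$, and give all agents the linear term $-\frac12b^\top w$.

All local spectra lie in $[1,\kappa]$, and the total cost is $\frac m2F$. A message of at most $\beta d$ bits, possibly empty, can be encoded with a fixed length of at most $2\beta d$ bits. Hence $4\beta d\,n_ST\ge\mathcal C(d,\kappa_S,\epsilon)$, and Theorem 1 applies. $\blacksquare$

*Proof of Corollary 2*: (a) Restrict to instances with parameter $\kappa'=\min\{\kappa,d^2\}$. Run the given $B$-bit protocol $J$ times independently, where $J$ is a constant with $3^{-J}\le\epsilon_0/3$. Take as candidates the point $0$ and all outputs in the unit ball. By (2), every successful output is a candidate.

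On the unit ball, $f_2$ is $O(\kappa')$-Lipschitz, and $F(0)-F^\star\ge1/(4\kappa')$. Agent 1 sends rounded candidates, and agent 2 returns rounded values of $f_2$. With $O(d\ln\kappa')$ bits, agent 1 can thus select a candidate whose relative error is within $\epsilon_0/3$ of the best.

The selected point has expected relative error at most $\epsilon_0$. By Theorem 1,
$$JB+O(d\ln\kappa')\ge c\,d\sqrt{\kappa'},$$
which proves the claim once $\kappa'$ exceeds a universal constant.

(b) Take $\kappa=d^2$. The functions $f_i/(2\kappa)$ are convex and $1$-Lipschitz on the unit ball, which contains $w^\star$. By (2), additive error $\epsilon_0/(8d^4)$ for their sum implies relative error at most $\epsilon_0$. Theorem 1 gives $\Omega(d^2)$ bits. $\blacksquare$
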